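# Near-Optimal Merging Mechanisms for Ads and Organic Items in Position-Weighted Slots

Claude

*Autonomous unpublished manuscript*

## Abstract

A product on an e-commerce search page can be shown as a paid ad or as a free organic result, but not as both. Existing truthful mechanisms for this problem assume identical slots. They rest on form stability, which says that an owner's bid cannot affect whether her item is shown organically. This paper studies slots with arbitrary position weights. We assume independent regular priors, allow slots to stay unassigned, and compare with the best deterministic mechanism that is dominant-strategy incentive compatible and individually rational. We first show that form stability is no longer necessary, and that imposing it costs a factor of exactly two in the worst case. Next, we show that the optimal objective value is #P-hard to compute. Finally, we give a deterministic polynomial-time approximation scheme. For every fixed $\epsilon>0$ and any numbers of items and slots, it constructs an exactly truthful deterministic mechanism that obtains a $1-\epsilon$ fraction of the optimal sum of revenue and user experience.

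## 1 Introduction

An e-commerce platform fills each search page with ads, which bring revenue, and organic items, which serve users better. The same product is often a candidate for both roles. Its owner would rather receive free clicks than pay for them, so she may lower her bid in the hope of being shown organically. Ranking all ads and organic items by their contributions is therefore not truthful.

Li et al. (2024) formalized this problem for one slot, and An et al. (2025) extended it to several identical slots. In both models, incentive compatibility (IC) and individual rationality (IR) force *form stability*. An et al. obtain a $1/2$-approximation for general instances. They ask for better guarantees and for a treatment of heterogeneous slots.

Heterogeneous slots change the incentives. An ad at the top of the page can draw more clicks than an organic listing further down, so an owner who holds a free listing may willingly pay to upgrade it. Three questions follow:

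1. What replaces form stability?
2. How much does a platform lose by keeping it?
3. How close to the optimum can an efficient and exactly truthful mechanism come?

### 1.1 Main Contribution

We answer these questions when a slot's position weight multiplies both clicks and user experience. Priors are independent and regular, and slots may stay unassigned. The benchmark is the best deterministic, dominant-strategy IC and ex post IR mechanism, with no restriction on its structure or running time.

- **Characterization.** An item may be organic only at bids where it receives its smallest number of clicks. Together with monotonicity, this condition is necessary and sufficient (Lemma 1).
- **Two barriers.** The worst-case ratio of the best form-stable mechanism is exactly $1/2$ (Theorem 1). Hence no form-stable extension of the G-FIX or G-CHANGE mechanisms of An et al. can guarantee more. Computing the optimal value is #P-hard (Theorem 2).
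- **G-UPGRADE mechanism.** Our main result is a deterministic polynomial-time $(1-\epsilon)$-approximation for every fixed $\epsilon>0$ (Theorem 3). The numbers of items and slots are both part of the input. IC, IR and feasibility hold at every bid profile.

The main difficulty is that an item's free listing must ignore its own bid but may depend on all the others. These dependencies can be circular. We handle them with a linear program that chooses a local mechanism for every small set of strong items. The treatment of a weak item is stored in the local mechanism of the set that *it would form by becoming strong*. At any one profile, different weak items then consult different local mechanisms. Rounding these independently makes the total demand for slots concentrate.

The exponent in the running time is triply exponential in $1/\epsilon$. The scheme settles the approximability of the problem, but it is not meant for deployment.

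### 1.2 Related Works

The closest papers are Li et al. (2024) and An et al. (2025). Besides the general ratio $1/2$, the latter gives an optimal mechanism for three items and two slots, and near-optimality for identical priors when items greatly outnumber slots. Their model is the case of equal position weights.

Position weights are standard in sponsored search (Edelman, Ostrovsky, and Schwarz 2007; Varian 2007). Li et al. (2023) find the optimal mechanism with position weights when ads and organic items are disjoint sets, so that no owner can choose between two forms. Ma et al. (2025) learn integrated auctions that are approximately truthful. To our knowledge, no earlier guarantee covers unequal slots when the two forms of an item exclude each other.

With identical slots, choosing an organic item resembles taking an unopened box in Pandora's problem with nonobligatory inspection. Chawla, Christou, and Dang (2025) give a $(1-1/e)$-approximation for that problem under matroid constraints. Beyhaghi, Han, and Luqman (2026) give an approximation scheme for selecting $k$ boxes. Those results compete with sequential policies and have neither position weights nor monotonicity constraints.

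Several of our tools have earlier sources. Optimizing over a few high bidders goes back to lookahead auctions (Ronen 2001; Dobzinski, Fu, and Kleinberg 2011). Imposing capacities in expectation is the ex ante relaxation (Alaei 2014), and Anari et al. (2019) combine it with an exact treatment of small capacities. Our way of charging a weak item's treatment resembles the amortization of Kleinberg, Waggoner, and Weyl (2016). Resampling bids within intervals is used by Hartline and Lucier (2010).

## 2 Model and Preliminaries

### 2.1 Merging Mechanism

There are $n$ items and $k$ slots with position weights $\beta_1\ge\dots\ge\beta_k>0$. Put $\beta_j=0$ for $j>k$. An *outcome* for item $i$ is either $\varnothing$ (not displayed) or a slot $j$ together with a form $f\in\{A,O\}$, ad or organic. Outcome $(j,f)$ gives click rate $\beta_j\alpha_i^f$ and user experience $\beta_j\gamma_i^f$. These parameters are public, with
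$$0<\alpha_i^A<\alpha_i^O,\qquad 0\le\gamma_i^A\le\gamma_i^O .$$

Owner $i$ has a private value per click $b_i\in(0,B_i]$. Values are drawn independently from regular distributions $F_i$ with positive density. Her utility is her value for the clicks minus her payment.

**Definition 1 (Merging Mechanism).** A merging mechanism is a deterministic measurable map from bid profiles to outcomes and nonnegative payments. It is *feasible* if no slot is given to two items and only ads pay. It is *IC* if truthful bidding is a dominant strategy. It is *IR* if a truthful owner's utility is never negative.

An unassigned slot holds neutral content of value zero, and the other slots keep their weights. The objective $\mathrm{OBJ}$ is expected revenue plus expected user experience. We write $\mathrm{OPT}$ for its supremum over feasible, IC and IR mechanisms. From now on, "mechanism" includes these three properties.

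We identify a bid with its quantile $u_i=F_i(b_i)$, which is uniform on $(0,1]$. The revenue curve
$$R_i(u)=(1-u)F_i^{-1}(u)$$
is nonnegative and concave, and it vanishes at $0$ and $1$. The virtual value $\phi_i=-R_i'$ is nondecreasing. Define
$$a_i(u)=\alpha_i^A\phi_i(u)+\gamma_i^A,\qquad o_i=\gamma_i^O,\qquad \kappa_i(u)=\max\{a_i(u),o_i\}.$$

Our algorithm reads a prior only through the quantiles $F_i^{-1}(r/N)$, for one $N=O(n/\epsilon^2)$. We assume that these and the public parameters are given as rational numbers.

### 2.2 Characterization of IC, IR, and Feasibility

Fixing the other bids gives a map $s$ from $u_i$ to item $i$'s outcome, which we call a *section*. Write $X(u)$ for its click rate, $\beta(u)$ for its position weight, and $\beta(u)\gamma(u)$ for its user experience. All three are zero at $\varnothing$.

**Definition 2 (Menu).** The map $s$ is a *menu* if $X$ is nondecreasing and $s(u)$ is organic only where $X(u)$ equals its minimum $X_0$.

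**Lemma 1.** *An allocation rule that gives no slot twice extends to a mechanism if and only if all its sections are menus. The payments are then unique. If $X$ jumps by $\Delta_z$ at the points $z$, the expected payment plus user experience of the menu is*
$$\mathrm{val}(s)=\sum_z\Delta_zR_i(z)+\int_0^1\beta\gamma=\int_0^1(X\phi_i+\beta\gamma).\tag{1}$$
*Moreover, $0\le \mathrm{val}(s)\le G(s)$, where $G(s):=\int_0^1\beta\kappa_i$.*

*Proof.* By Myerson (1981), IC is equivalent to monotone $X$ together with the payment $bX(b)-\int_0^bX$ in bid space, up to an additive constant. IR and nonnegative payments force the constant to be zero. This payment vanishes exactly where $X=X_0$, so these are the bids at which an organic outcome is allowed.

A jump at $z$ adds $\Delta_zF_i^{-1}(z)$ to the payment with probability $1-z$. This gives (1), since $R_i(z)=\int_z^1\phi_i$. For the upper bound, consider the initial interval on which $X=X_0$. There $\int X\phi_i\le0$ and $\gamma\le o_i$. Elsewhere the item is an ad, and the integrand in (1) is $\beta a_i$. ∎

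Let $\kappa_{(r)}$ be the $r$-th largest of the numbers $\kappa_i(u_i)$, and zero if $r>n$. Define
$$U_r=\mathbb E[\beta_r\kappa_{(r)}],\qquad U=\sum_rU_r .$$
Let $\mathcal M^O$ show only organic items, ranked by $o_i$. Let $\mathcal M^A$ show only the ads with $a_i>0$, ranked by $a_i$. With ties broken by index, both are mechanisms.

**Lemma 2.** *Every mechanism $\mathcal M$, with sections $s_i$, satisfies*
$$\mathrm{OBJ}(\mathcal M)\le\sum_i\mathbb E\,G(s_i)\le U\le \mathrm{OBJ}(\mathcal M^O)+\mathrm{OBJ}(\mathcal M^A)\le2\,\mathrm{OPT}.$$

*Proof.* The first inequality is Lemma 1. The second holds because sorting maximizes a position-weighted sum. The third follows in the same way from $\kappa_i\le o_i+a_i^+$. ∎

## 3 Form Stability with Position Weights

A mechanism is *form stable* if each section is organic either at all bids or at none. With equal weights, every menu has this property. With unequal weights, a menu can offer a free listing followed by paid upgrades. These upgrades can account for half of the optimum.

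**Theorem 1.** *Every instance has a form-stable mechanism with objective at least $\mathrm{OPT}/2$. The constant $1/2$ cannot be increased, even for identical items and two distinct position weights.*

*Proof.* Both $\mathcal M^O$ and $\mathcal M^A$ are form stable, so the first claim follows from Lemma 2.

For the second, take $n>4$ and put $\delta=n^{-1/2}$, $q=n^{-2}$ and $\eta=n^{-3}$. There is one slot of weight $1$ and there are $n$ slots of weight $\delta$. Every item has
$$\alpha^A=\tfrac12,\quad\alpha^O=1,\quad\gamma^A=0,\quad\gamma^O=\frac1\delta,\quad F^{-1}(u)=\frac{2u}{1-u+\eta}.$$
The prior is regular, because
$$R(u)=2\Big(u+\eta-\frac{\eta(1+\eta)}{1-u+\eta}\Big)$$
is concave. Also $R\le2$.

A section that is never organic has value at most $1$ by (1). An organic display contributes $1$ in a low slot and $1/\delta$ in the top slot. So a form-stable mechanism obtains at most $n+\sqrt n$.

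Now give each item its own low slot as an organic listing. Upgrade the first item with $u_i>1-q$, if there is one, to an ad in the top slot. All sections are menus, since $\delta<1/2$. With probability at least $1-nq$, no earlier item takes the upgrade. Item $i$'s section then has value
$$(1-q)+(\tfrac12-\delta)R(1-q)=2-o(1).$$
Hence $\mathrm{OPT}\ge(2-o(1))n$. ∎

The next theorem is proved in Appendix A. It concerns the optimal value, and does not say that an optimal mechanism is hard to run on a given profile.

**Theorem 2.** *With position weights and regular priors given by explicit quantile functions, computing $\mathrm{OPT}$ is #P-hard.*

## 4 A Linear Program over Local Mechanisms

In this section we build a linear program whose value is almost $\mathrm{OPT}$ or larger. Section 5 rounds it to a mechanism. Throughout, $\epsilon\le1/100$ and $1/\epsilon$ is an integer.

### 4.1 Active Items and Pools

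We first discretize the bids. The proof of the following lemma is in Appendix B.

**Lemma 3.** *Partition each item's quantile space into finitely many intervals of length at most $\lambda_i$, where $\sum_i\lambda_i\le\epsilon^2$. Some mechanism whose allocation depends only on the intervals containing the bids has objective at least $(1-5\epsilon)\mathrm{OPT}$.*

Let $N=2n/\epsilon^2$, and call the intervals $((r-1)/N,r/N]$ *cells*. From now on we replace $\phi_i$ by its average on each cell, and redefine $a_i,\kappa_i,G,U_r,U$ accordingly. This changes neither $R_i$ at cell boundaries nor the value of a menu that is constant on cells. The bounds of Lemmas 1 and 2 remain valid, with the same proofs, for menus and mechanisms that are constant on cells. In particular, $U\le2\,\mathrm{OPT}$.

**Scales.** For an even integer $h\ge2$, define
$$m=\frac h\epsilon,\qquad K=\frac{2m}\epsilon,\qquad D=\frac{4m}{\epsilon^2},\qquad L=\frac2\epsilon\big(\epsilon^{-2}+(D+2)K\big).$$
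Let $C$ be the least positive integer with $L\sum_{c>C}c^2(1+\epsilon)^{1-c}\le\epsilon$, and put $H=K+LC^3$.

We consider $1/\epsilon$ *scales*. The first is $h=2$, and each scale $h$ is followed by its own $2H$. All these numbers depend only on $\epsilon$. The ranges $(h/2,H]$ are disjoint, so some scale satisfies
$$\sum_{h/2<r\le H}U_r\le\epsilon U.\tag{2}$$
Assume that $n\ge m$ at every scale. Smaller $n$ is handled in the proof of Theorem 3. Now fix a scale.

**Active items.** Sort all $nN$ cells by decreasing $\kappa$. Break ties first by item index and then in favor of higher quantiles. Declare the first $mN$ cells *active*, and let $\tau\ge0$ be the $\kappa$-value of the last one. Also activate the remaining cells of value $\tau$ that belong to the same item as this last cell.

The active cells of item $i$ form an interval $(t_i,1]$ of length $q_i=1-t_i$, and $m\le\sum_iq_i\le m+1$. We have $\kappa_i\ge\tau$ on active cells and $\kappa_i\le\tau$ on inactive cells. Call $i$ a *core* item if $t_i=0$. Then:

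- **(A1)** A core item has $o_i\ge\tau$.
- **(A2)** A non-core item has $o_i\le\tau$, and has $a_i\ge\tau$ on its active cells.

For (A1), $o_i<\tau$ would force $a_i\ge\tau$ everywhere, although $\mathbb E a_i=\gamma_i^A\le o_i$. For (A2), an inactive cell gives $o_i\le\tau$. If an active cell had $a_i<\tau$, then it and all lower cells would have $\kappa_i=o_i=\tau$. The tie rule would make them all active.

An item is *active* when its bid lies in an active cell. Let $\mathcal A$ be the random set of active items. Chebyshev's inequality gives
$$\Pr(|\mathcal A|<m/2)\le4/m\le2\epsilon.\tag{3}$$
Since $\kappa_{(r)}\ge\tau$ whenever $|\mathcal A|\ge r$, it follows that
$$\beta_r\tau\le2U_r\qquad(r\le h).\tag{4}$$

Group the active cells of item $i$ into at most $D$ consecutive *blocks*, each of length at most $q_i/D+1/N$. A *state on $T$* specifies one block for each item of a set $T$. The *view* of item $i$ at a profile is the state on $\mathcal A\setminus\{i\}$ given by the bids. Let $\pi_i(w)$ be the probability that this view is $w$.

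**Pools.** For $c\ge1$, class $c$ consists of the $n_c$ slots with
$$(1+\epsilon)^{-c}<\beta_j/\beta_1\le(1+\epsilon)^{1-c}.$$
The class is a *pool* if $n_c\ge Lc^2$. By the choice of $C$:

- **(P)** The slots outside pools consist of at most $LC^3$ slots and a further set of total weight at most $\epsilon\beta_1$.

### 4.2 Templates and Tables

An item may be promised some slot of a pool, with the exact slot chosen later. An *entry* is either $\varnothing$, a *named slot* with a form, or a *pool request* with a form. A *run* of a map from $(0,1]$ to entries is a maximal interval on which it is constant.

**Definition 3 (Template).** A template for a core item is a menu that is constant on blocks. A template for a non-core item is a map to entries, constant on inactive cells and on blocks, such that:

1. slots are named only at active bids;
2. only the first run may be organic;
3. the largest click rate that a run's entry can give is at most the smallest that the next run's entry can give.

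Replacing the pool of each run by any of its slots yields a menu. Let $v(s)\ge0$ be the least value of a menu obtained from the template $s$ in this way. The *load* $\ell_c(s)$ is the probability that $s$ requests pool $c$, given an inactive bid. Core items have load zero.

**Definition 4 (Table).** For $|S|\le K$, a table $\Gamma$ for $S$ gives a template $\Gamma[i,w]$ for every $i\in S$ and every state $w$ on $S\setminus\{i\}$. At each state on $S$, the slots named by the members must be distinct. In the *empty table*, every entry is $\varnothing$.

Tables are our local mechanisms. An item $i$ whose view is on $T$ uses the table for $T\cup\{i\}$, whether or not it is active itself. The program chooses a distribution over tables for each $S$:
$$
\begin{aligned}
\mathrm{LP}=\max_{x\ge0}\quad&\sum_{S,\Gamma}x_{S,\Gamma}\sum_{i\in S}\ \sum_{w\text{ on }S\setminus\{i\}}\pi_i(w)\,v(\Gamma[i,w])\\
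\text{s.t.}\quad&\sum_\Gamma x_{S,\Gamma}=1&&\forall\,|S|\le K,\\
&\sum_{i\notin T}\sum_\Gamma x_{T\cup\{i\},\Gamma}\,\ell_c(\Gamma[i,w])\le n_c&&\forall\,|T|<K,\ w\text{ on }T,\ \text{pools }c.
\end{aligned}\tag{5}
$$

**Lemma 4.** *For fixed $\epsilon$, an optimal solution of (5) with polynomial support can be found in polynomial time.*

The proof is in Appendix B.

### 4.3 The Value of the Program

We first turn a menu into a template. Inactive bids must give up slots outside pools without increasing any load. In addition, an upgrade must remain an upgrade however the slots within pools are chosen.

**Lemma 5.** *Let $s$ be a menu of a non-core item, constant on inactive cells and on blocks. There are a random template $s'$ and a set $Z$, which is a union of inactive cells and blocks determined by $s$, such that:*

1. *An inactive bid $u$ lies in $Z$ only if $s(u)$ is not in a pool.*
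2. *If $s'(u)$ names a slot, then $u\notin Z$ and $s'(u)=s(u)$.*
3. *$\mathbb E\,\ell_c(s')=\Pr(s(u)\text{ is in }c\mid u\text{ inactive})$ for every pool $c$.*
4. *$\mathbb E\,v(s')\ge\mathrm{val}(s)-7\epsilon G(s)-\int_Z\beta\min\{\kappa,\tau\}$.*

*Proof.* Drop the item index, and write $G=G(s)$. Let $(0,\theta]$ be the set on which $X\le(1+\epsilon)^2X_0$. Above $\theta$, the item is an ad. Define
$$Z=\{u\le t: s(u)\text{ is not in a pool}\}\cup\{u:t<u\le\theta\}.$$
Construct $s'$ in three steps.

- Replace each outcome that lies in a pool by a request for that pool, in the same form.
- Delete the entries on cells of $Z$ above $\theta$. Let $p$ be their total length, and put $\theta'=\theta+p$. If $\theta<t$, slide the remaining entries of $(\theta,t]$ upward, in order, to fill $(\theta',t]$.
- Draw $u^*$ uniformly from $(0,\min\{\theta',t\}]$. If $u^*\le\theta$ and $s(u^*)$ is in a pool, use its request on all of $(0,\theta']$. Otherwise use $\varnothing$ there.

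Only the first run can be organic. If it is, its click rate is at most $(1+\epsilon)X_0$, while every later entry gives more than $(1+\epsilon)X_0$. Two consecutive ad runs either both name slots or lie in different classes, so they are correctly ordered too. Thus $s'$ is a template, and statements 1 and 2 hold.

Sliding preserves lengths. The random first entry reproduces, in expectation, the length on which $s$ uses each pool within $(0,\min\{\theta,t\}]$. This proves statement 3.

For statement 4, note that choosing slots within pools multiplies each weight by a factor in $[1-\epsilon,1+\epsilon]$. We bound three parts of (1), uniformly over these choices.

*The part above $\theta$.* The integral $\int_\theta^1\beta a$ is the value of the menu obtained by erasing $s$ on $(0,\theta]$. It is therefore nonnegative, which gives $\int_\theta^1\beta|a|\le2G$. The function $a-\epsilon|a|$ is nondecreasing in the bid, and retained entries only move upward. They therefore contribute at least
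$$\int_{(\theta,1]\setminus Z}\beta(a-\epsilon|a|)\ \ge\ \int_\theta^1\beta a-2\epsilon G-\int_{Z\cap(\theta,1]}\beta\min\{\kappa,\tau\}.$$
Here we used that the deleted cells are inactive.

*The click term up to $\theta$.* If $s$ is an ad with $X\ge y\ge0$ throughout $(z,1]$, then
$$yR(z)\le\int_z^1X\phi^+\le G.\tag{6}$$
The jumps below $\theta$ have total size at most $3\epsilon X_0$, and (6) applies to each with $y=X_0$. Hence
$$\int_0^\theta X\phi=\sum_{z<\theta}\Delta_zR(z)-X(\theta)R(\theta)\le3\epsilon G-X(\theta)R(\theta).$$
The new entry on $(0,\theta']$ is nonempty with probability at most $\theta/\theta'$. Its click rate is at most $(1+\epsilon)X(\theta)$. Concavity gives $(\theta/\theta')R(\theta')\le R(\theta)$. So its expected click term is at least
$$-(1+\epsilon)X(\theta)R(\theta)\ge-X(\theta)R(\theta)-\epsilon G,$$
again by (6). The loss in this part is at most $4\epsilon G$.

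*User experience up to $\theta$.* The new entry has expected user experience at least $(1-\epsilon)\int_{(0,\theta]\setminus Z}\beta\gamma$. By (A2), $\gamma\le o\le\min\{\kappa,\tau\}$. So the loss is at most
$$\epsilon G+\int_{Z\cap(0,\theta]}\beta\min\{\kappa,\tau\}.$$

Adding the three bounds proves statement 4. ∎

**Proposition 1.** *At a scale satisfying (2), $\mathrm{LP}\ge(1-61\epsilon)\mathrm{OPT}$.*

*Proof.* We have $\sum_i(q_i/D+1/N)\le\epsilon^2$. Lemma 3 therefore gives a mechanism $\mathcal M$, constant on inactive cells and on blocks, with $\mathrm{OBJ}(\mathcal M)\ge(1-5\epsilon)\mathrm{OPT}$. We construct random tables from $\mathcal M$ and use their distributions as a solution of (5).

**Step 1: restriction to active sets.** If $S$ omits a core item, use the empty table. All its objective weights $\pi_i(w)$ are zero.

Otherwise, draw an independent *simulated bid* for each item outside $S$, conditioned on being inactive. For $i\in S$ and a state $w$ on $S\setminus\{i\}$, take the section $s_i$ of $\mathcal M$ at $w$ and the simulated bids. Use it as the template if $i$ is a core item, and apply Lemma 5 otherwise. Statement 2 of that lemma and the feasibility of $\mathcal M$ show that this is a table.

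Call a slot *vacated* at a profile if $\mathcal M$ gives it to a non-core item whose bid lies in the set $Z$ of its section. Its *loss* is $\beta_j\min\{\kappa_i,\tau\}$, where $j$ is the slot and $i$ is that item. By Lemmas 1, 2 and 5, the expected objective of these tables is at least
$$
\mathrm{OBJ}(\mathcal M)-7\epsilon U-\sum_i\mathbb E\big[G(s_i)\,\mathbb I[|\mathcal A\setminus\{i\}|\ge K]\big]-\mathbb E\big[\text{total loss}\cdot\mathbb I[|\mathcal A|\le K]\big].\tag{7}
$$

**Step 2: too many active items.** Put each item in a random set $J$ independently with probability $1/2$. Fix a profile with $|\mathcal A\setminus\{i\}|\ge K$. With probability at least $1/4$, we have $i\in J$ and $|\mathcal A\setminus J|\ge K/2$.

Let $W_J$ be the position-weighted sum of the sorted values $\kappa_i$, $i\in J$. The sum over $i$ in (7) is then at most
$$4\,\mathbb E\big[W_J\,\mathbb I[|\mathcal A\setminus J|\ge K/2]\big].$$
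Given $J$, the two factors are independent. The first has mean at most $U$. By Markov's inequality, the second has mean at most $4m/K=2\epsilon$. So this sum is at most $8\epsilon U$.

**Step 3: vacated slots after position $h$.** Suppose $|\mathcal A|\le K$. A vacated slot is outside the pools or is held by an active item. By (P), there are at most $H$ vacated slots, apart from a set of total weight at most $\epsilon\beta_1$. Among those after position $h$, the $r$-th has weight at most $\beta_{h+r}$. Their total loss is thus at most
$$\epsilon\beta_1\tau+\sum_{r\le H}\beta_{h+r}\min\{\kappa_{(r)},\tau\}\le\epsilon\beta_1\tau+h\beta_h\tau+\sum_{h<r\le H}\beta_r\kappa_{(r)}.$$
By (4), $\beta_1\tau\le2U$ and $h\beta_h\tau\le4\sum_{h/2<r\le h}U_r$. By (2), the expected loss is at most $6\epsilon U$.

Consequently, (7) is at least $\mathrm{OBJ}(\mathcal M)-21\epsilon U-\Lambda$, where
$$\Lambda=\tau\,\mathbb E\Big[\mathbb I[|\mathcal A|\le K]\sum_{j\le h\text{ vacated}}\beta_j\Big].$$

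**Step 4: refilling the first $h$ slots.** We modify the table of every $S$ that contains the core and has $m/2\le|S|\le K$. If two members of $S$ have $q_i=0$, its table has no entries, so we ignore this case.

Choose distinct *fillers* $i_1,\dots,i_h$ uniformly among the members with $q_i>0$. Give each an independent simulated bid, conditioned on being active. The *mixed profile* consists of the blocks of the other members of $S$ and all simulated bids.

Non-fillers receive templates as in Step 1, but with the fillers' simulated bids in place of their blocks. Filler $i_j$ is offered slot $j$ if that slot is vacated at the mixed profile, and is otherwise not displayed. A core filler takes the slot organically at all bids. A non-core filler takes it as an ad at active bids and is not displayed at inactive bids.

The offer does not depend on any filler's actual bid, so these are templates. They have load zero. Non-fillers never name a vacated slot, so the result is a table.

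A member is a filler with probability at most $h/(m/2-1)\le3\epsilon$. Under the weights $\pi_i(w)$, resampling active blocks leaves the distribution of a view unchanged. Template values are nonnegative, so non-fillers retain at least a $1-3\epsilon$ fraction of the objective from Step 1.

By (A1) and (A2), a filler $i$ that is offered slot $j$ has template value at least $q_i\beta_j\tau$. The product $\pi_i(w)q_i$ is the probability that $\mathcal A=S$ and $i$ has view $w$. Under these weights, the mixed profile is distributed as the true profile given $\mathcal A=S$. So the fillers contribute at least
$$\tau\,\mathbb E\Big[\mathbb I[m/2\le|\mathcal A|\le K]\sum_{j\le h\text{ vacated}}\beta_j\Big]\ge\Lambda-4\epsilon U,$$
by (3) and (4). The total objective is at least
$$\mathrm{OBJ}(\mathcal M)-28\epsilon U\ge(1-61\epsilon)\mathrm{OPT}.$$

**Step 5: the capacity constraints.** Fix a state $w$ on $T$ with $|T|<K$. If $T$ omits a core item, then each $i\notin T$ is a core item or uses an empty table, so all loads vanish.

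Otherwise, form a random profile as follows. Start from $w$, and give every item outside $T$ an independent inactive bid. If $|T|+1\ge m/2$, resample the active bids of a uniformly random $h$-subset of $T$.

Consider any $i\notin T$. If it is a filler in the table for $T\cup\{i\}$, its load is zero. Given that it is not, its template comes from its section at a profile with exactly this distribution. By Lemma 5, its expected load on $c$ is at most the probability that $\mathcal M$ places it in pool $c$ at this profile. The distribution is the same for every $i\notin T$. Since $\mathcal M$ is feasible, these probabilities sum to at most $n_c$. ∎

## 5 Generalized Upgrade Mechanism

It remains to turn pool requests into slots. Slots in a pool have slightly different weights, so an owner must not be able to influence which one she is offered. We also cannot remove an item only at the bids where a conflict occurs, since that could break monotonicity. We therefore choose its slots from the other bids alone, and remove it at all its bids or at none.

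**Definition 5 (G-UPGRADE Mechanism).** Fix a table $\Gamma_S$ for every $|S|\le K$. Number the slots of pool $c$ by $\mathbb Z_{n_c}$, and fix a *shift* $\sigma_{T,c}\in\mathbb Z_{n_c}$ for every $|T|<K$.

Consider an item $i$ with view $w$ on $T$. If $|T|\ge K$, it is not displayed. Otherwise:

1. Its template is $\Gamma_{T\cup\{i\}}[i,w]$.
2. Its *rank* in pool $c$ is the number of $j<i$, $j\notin T$, for which $\Gamma_{T\cup\{j\}}[j,w]$ requests $c$ at $u_j$. Its *seat* in $c$ is $\sigma_{T,c}$ plus this rank, modulo $n_c$.
3. Substituting its seats into its template gives its *tentative menu*. Evaluating that menu at $u_i$ gives its tentative outcome.
4. It *yields* at a profile if its entry there is a pool request and it shares its tentative slot with another item $j$. A pair in which $i$ is active and $j$ is inactive does not count.
5. If it yields at $(u_i',\boldsymbol u_{-i})$ for some $u_i'$, it is *withdrawn* and is not displayed. Otherwise it receives its tentative outcome and pays according to Lemma 1.

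**Lemma 6.** *For any tables and shifts, G-UPGRADE is feasible, IC and IR. Its allocation and payments can be computed in polynomial time.*

*Proof.* The tentative menu and the withdrawal decision of item $i$ depend only on $\boldsymbol u_{-i}$. So every section is a menu.

Suppose two items share a tentative slot. If one is inactive, its entry is a pool request, and it yields. If both are active, they use the same table $\Gamma_{\mathcal A}$, so they do not both name the slot. One of them requests a pool and yields. Hence no slot is given twice, and Lemma 1 applies.

Step 5 and the payments require checking only $N$ cells for each item. ∎

**Proposition 2.** *For fixed $\epsilon$ and any scale, tables and shifts with $\mathrm{OBJ}\ge(1-2\epsilon)\mathrm{LP}$ can be found deterministically in polynomial time.*

*Proof.* Take the solution $x$ from Lemma 4. For each $S$, use the empty table with probability $\epsilon$, and otherwise draw a table from $x_{S,\cdot}$. Draw the shifts uniformly. Make all these choices independently.

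Condition on item $i$'s view $w$ on $T$, with $|T|<K$, and on the table $\Gamma_{T\cup\{i\}}$. This fixes its template. For each pool $c$, we list events that cover every way in which $i$ can yield in that pool.

*Conflicts with an item outside $T$.* These count only when $i$ is inactive. All inactive items then share the view $w$, and those requesting $c$ have consecutive ranks. So a conflict requires that $\Gamma_{T\cup\{j\}}[j,w]$ request $c$ at $u_j$ for at least $n_c$ items $j\notin T\cup\{i\}$.

These requests are independent, because they use different bids and different tables. By (5), their expected number is at most $(1-\epsilon)n_c$. Chebyshev's inequality bounds the probability of this event by $1/(\epsilon^2n_c)$.

*Conflicts with an item $j\in T$.* As $u_i$ varies, the tentative slot of $j$ lies in a list of at most $D+2$ candidates. There is one for each block of $i$. Two more cover all inactive bids of $i$, since these leave $j$'s template unchanged and only decide whether $i$ counts toward $j$'s rank.

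The view of $j$ is on a set that omits $j$, so it is never on $T$. Thus no candidate depends on $\sigma_{T,c}$. Each equals $i$'s seat with probability at most $1/n_c$.

Let $Y_i$ be the number of listed events that occur, over all pools. Under our conditioning,
$$\mathbb E\,Y_i\le\sum_{c\ge1}\frac{\epsilon^{-2}+(D+2)K}{Lc^2}\le\epsilon .$$
Write $v_i$ for the value $v$ of $i$'s template, with $v_i=0$ when $|T|\ge K$. Its final section has value at least $v_i(1-Y_i)$. So for every choice of tables and shifts,
$$\mathrm{OBJ}\ge\Phi:=\sum_i\mathbb E_{\boldsymbol u_{-i}}\big[v_i(1-Y_i)\big],$$
and over the random choices $\mathbb E\,\Phi\ge(1-\epsilon)^2\,\mathrm{LP}$.

To derandomize, expand $\mathbb E\,\Phi$ over items $i$, views $w$ and listed events. There are polynomially many terms. Each depends on the tables of at most $2^K$ subsets of $T\cup\{i\}$, on at most two shifts, and on at most two counts of requests.

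An item $j\notin T\cup\{i\}$ contributes to these counts through $u_j$ and the tables of sets $T'\cup\{j\}$ with $T'\subseteq T\cup\{i\}$. These contributions are independent across $j$. Every table has polynomial support, so enumeration and a two-dimensional convolution evaluate the term exactly in polynomial time. This remains true after any tables and shifts have been fixed. Fix them one at a time, never decreasing the conditional expectation of $\Phi$. ∎

**Theorem 3.** *For every fixed $\epsilon>0$, there is a deterministic polynomial-time algorithm with the following guarantee. Given an instance of the model of Section 2, with any $n$ and $k$, any position weights and independent regular priors, it outputs a deterministic, feasible, IC and IR mechanism with objective at least $(1-\epsilon)\mathrm{OPT}$. The mechanism's allocation and payments are computable in polynomial time.*

*Proof.* Suppose first that $n<m$ at some scale. Then $n$ and $N$ are bounded in terms of $\epsilon$. Enumerate the at most $(2k+1)^{nN^n}$ allocation rules that are constant on cells, and keep the best one that satisfies Lemma 1. By Lemma 3, its objective is at least $(1-5\epsilon)\mathrm{OPT}$.

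Otherwise, solve (5) at each of the $1/\epsilon$ scales and round the solution of largest value. By Propositions 1 and 2 and Lemma 6, the resulting mechanism has objective at least
$$(1-2\epsilon)(1-61\epsilon)\mathrm{OPT}\ge(1-63\epsilon)\mathrm{OPT}.$$
Rescaling $\epsilon$ completes the proof. ∎

## 6 Conclusion

Position weights allow a truthful platform to sell upgrades of free listings. Form-stable mechanisms forgo these upgrades and can lose half of the objective. With independent regular priors, the best deterministic mechanism can still be approximated to any fixed accuracy in polynomial time, with exact incentives. It remains open whether a scheme with practical dependence on $\epsilon$ exists. Our results also do not cover click rates that are not separable into item and slot factors, pages on which every slot must hold a candidate item, or lotteries that are truthful only in expectation.

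## Appendix A: Missing Proofs in Section 3

### Proof of Theorem 2

Let $e_1,\dots,e_d$ be positive integers with sum $\bar e$, and let $Q=\sum_j\pm e_j$ with independent uniform signs. Computing $\Pr(Q=y)$ amounts to counting subset-sum solutions, a standard #P-hard problem. With $g(y)=\mathbb E(Q-y)^+$, we have
$$\Pr(Q=y)=g(y+1)-2g(y)+g(y-1).$$
So it suffices to compute $g(y)$ for integers $|y|\le\bar e+1$.

Take items $0,\dots,d$, and $d+1$ slots with $\beta_j=d+2-j$. Every item has $\alpha^A=1$ and $\alpha^O=d+2$. Put $e_0=5d\bar e$. For a small $\eta>0$, let
$$F_i^{-1}(u)=e_i\min\Big\{\frac u{1-u},1\Big\}+\eta u .$$
Then $R_i(u)=e_i\min\{u,1-u\}+\eta u(1-u)$ is concave. The virtual value is within $\eta$ of $-e_i$ below the median, and within $\eta$ of $e_i$ above it.

For $j\ge1$, set $\gamma_j^A=\gamma_j^O=\gamma_j:=4\bar e(d+1-j)$. Set $\gamma_0^A=e_0+1$, and define $o_0$ by
$$2\beta_1o_0=\beta_1(2e_0+1)+1+\sum_{j\ge1}\gamma_j+y .$$
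Then $o_0\ge\gamma_0^A>a_1>\dots>a_d>0$ at every profile. Below its median, $a_0$ lies in $(0,a_d)$. Above its median, it exceeds $a_1$. Let $a^{\rm lo}$ and $a^{\rm hi}$ be its conditional means on these two halves.

Every organic outcome gives more clicks than every ad. So each section is either organic in one fixed slot or never organic. For $j\ge1$, an organic section has value $\beta\gamma_j=\beta\,\mathbb E a_j$. Thus item $j$ contributes the expectation of its position weight times $a_j$ in both cases.

Fix $\boldsymbol u_{-0}$. According as item $0$ is organic or not, sorting bounds the resulting sum, averaged over $u_0$, by
$$V_O=\beta_1o_0+\sum_{j\ge1}\beta_{j+1}a_j$$
or by
$$V_A=\tfrac12\Big(\beta_1a^{\rm hi}+\sum_{j\ge1}\beta_{j+1}a_j\Big)+\tfrac12\Big(\sum_{j\ge1}\beta_ja_j+a^{\rm lo}\Big).$$

The bound $\mathbb E\max\{V_O,V_A\}$ is attained. Show items $1,\dots,d$ as ads, make item $0$ an ad exactly when $V_A>V_O$, and sort. This decision ignores $u_0$. Raising $u_j$ can only switch item $0$ from organic to ad, which cannot worsen $j$'s slot. So all sections are menus.

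Finally, $V_A-V_O=\tfrac12(Q-y)+O(d\eta)$. Therefore
$$\mathrm{OPT}=\beta_1o_0+\sum_{j\ge1}\beta_{j+1}\gamma_j+\tfrac12g(y)+O(d\eta).$$
The number $g(y)$ is a multiple of $2^{-d}$. Taking $\eta$ to be a small constant times $2^{-d}/d$ lets us recover it by rounding. ∎

## Appendix B: Missing Proofs in Section 4

### Proof of Lemma 3

Fix a mechanism $\mathcal M$ and a small $\xi>0$. For each item, choose partition boundaries $l_i<r_i$ such that $l_i$ and $1-r_i$ lie in $[\lambda_i/\epsilon,\,2\lambda_i/\epsilon]$. Then $\prod_i(r_i-l_i)\ge1-4\epsilon$.

Draw independent uniform offsets $\zeta_i\in(0,1)$. For a bid $u$ of item $i$, let $\hat u$ be the point at relative position $\zeta_i$ in the interval containing $u$. Define
$$\rho_i(u)=\min\Big\{1,\max\Big\{\xi,\frac{\hat u-l_i}{r_i-l_i}\Big\}\Big\}.$$
Apply the allocation rule of $\mathcal M$ to the bids $\rho_i(u_i)$. Each $\rho_i$ is nondecreasing and constant on the intervals. A menu composed with a nondecreasing map is a menu. So every choice of offsets gives a mechanism of the required kind.

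Over the bid and the offset, the distribution of $\rho_i(u_i)$ has density $r_i-l_i$ on $(\xi,1)$. Fix a section $s$ of item $i$. In expectation, $s\circ\rho_i$ therefore keeps at least an $r_i-l_i$ fraction of the user experience of $s$ on $(\xi,1)$.

Now consider a jump of $s$ at $z\in(\xi,1)$, and put $y=l_i+(r_i-l_i)z$. The jump moves to a point $y'$ with
$$|y'-y|\le\lambda_i\le\epsilon\min\{y,1-y\}.$$
The point $y$ is a convex combination of $0$, $z$ and $1$, with weight $r_i-l_i$ on $z$. Concavity and nonnegativity of $R_i$ give
$$R_i(y')\ge(1-\epsilon)R_i(y)\ge(1-\epsilon)(r_i-l_i)R_i(z).$$
A jump at $1$ contributes no revenue.

All terms in the first expression of (1) are nonnegative. Integrate over the other bids and let $\xi\to0$. By monotone convergence, the expected objective has limit inferior at least
$$(1-\epsilon)\prod_i(r_i-l_i)\,\mathrm{OBJ}(\mathcal M)\ge(1-5\epsilon+4\epsilon^2)\,\mathrm{OBJ}(\mathcal M).$$
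Take $\mathcal M$ close enough to optimal and $\xi$ small enough. Then fix offsets that do at least as well as the average. ∎

### Proof of Lemma 4

Program (5) is feasible and bounded, and it has polynomially many constraints apart from nonnegativity. By the ellipsoid method (Grötschel, Lovász, and Schrijver 1988), a polynomial-time separation oracle for its dual yields an optimal primal solution of polynomial support. Given dual prices $y_{w,c}$, separation requires maximizing
$$\sum_{i\in S}\sum_{w\text{ on }S\setminus\{i\}}\Big(\pi_i(w)\,v(\Gamma[i,w])-\sum_cy_{w,c}\,\ell_c(\Gamma[i,w])\Big)$$
over the tables $\Gamma$ for each $S$.

A table has at most $KD^K$ entries on active blocks, and each has at most $4k+1$ possible values. Enumerate these entries. Discard choices in which named slots conflict or a core item's entries do not form a menu.

What remains is to complete each non-core template on its inactive cells. These completions do not constrain one another. The conditions of Definition 3 concern single runs and pairs of consecutive runs, while $v$ and $\ell_c$ are sums over runs. So the best completion, if one exists, is a longest path in an acyclic graph. Its vertices are pairs consisting of an interval of cells and an entry consistent with the enumerated choices. This graph has $O(N^2k)$ vertices, so separation takes polynomial time. ∎
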